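# Ranking equally under-reported variables: How often can the order change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information can be corrected for under-reporting once the sensitivity of the reports is specified, but the sensitivity is rarely known. We ask how often a corrected feature ranking can change as the assumed value varies. We consider binary features that are under-reported non-differentially, independently and with one common sensitivity, and a target with $k$ classes. There are three main findings. (1) Two features can exchange places at most $2k-1$ times, and some distribution makes them do so at any $2k-1$ prescribed sensitivities. Each tie, however, reduces geometrically the largest possible relative gap between them. (2) For $d$ features and fixed $k$, ranking by relevance gives $O(d^2)$ different orders, whereas the worst case for the relevance–redundancy criterion mRMR is $2^{d\pm O(\log d)}$. (3) Under mild axioms, a relevance score never reverses exactly when it ranks by a homogeneous function of the feature–class covariances. Among $f$-informations that detect all dependence, only total variation qualifies.

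*Keywords:* Under-reporting; Mutual information; Feature ranking; Sensitivity analysis; Total positivity

## 1. Introduction

A survey participant who smokes or drinks may decline to say so, and the recorded variable then looks less informative than the true one. Sechidis et al. [13] showed how to undo this loss for the mutual information (MI), given the *sensitivity*, which is the probability that a true positive is reported. They built two ranking methods on their correction, Corrected-MIM and Corrected-mRMR. In their study of low birth weight, three under-reported risk factors were all assigned the sensitivity $2/3$.

Such a value is a judgement, and one might hope that it does not matter when comparing features that share it. This hope fails. Take a balanced binary target, a feature reported at rates $0.30$ and $0.60$ in the two classes, and another reported at rates $0.04$ and $0.28$. Their uncorrected scores are 46 and 59 milli-nats. At sensitivity $2/3$ the corrected scores are 124 and 97.

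The obvious remedy is to repeat the analysis at several sensitivities. Whether that is enough depends on a question that, as far as we know, has not been asked: *how many times can the ranking change as the common sensitivity varies?* We answer it in three parts.

- Two features: **Section 3** proves that the maximum number of reversals for a $k$-class target is exactly $2k-1$, and bounds the gap between features that tie repeatedly.
- Many features: **Section 4** shows that Corrected-MIM can return any $k$ rankings at any $k$ sensitivities, but in general not $k+1$. It also shows that Corrected-mRMR can return exponentially many rankings on data for which Corrected-MIM returns only one.
- Other scores: **Section 5** characterises, within a broad class, the relevance scores that never reverse.

**Section 6** turns the bounds into checks for use in a sensitivity analysis. All results concern the scores of a given distribution, population or empirical. We do not study sampling error.

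## 2. Background material

Section 2.1 fixes the model, Section 2.2 recalls the ranking methods, and Sections 2.3 and 2.4 cover related work and two classical tools.

### 2.1. Under-reporting with a common sensitivity

The target $Y$ has $k\ge2$ classes, with probabilities $p_y>0$. Each feature $X$ is binary and is seen through a report $\widetilde X$. A zero is always reported as zero. A one is reported as one with probability $s$, independently of the target and of all other features and reports.

The *profile* of a feature is the vector $a$ with entries $a_y=p(\widetilde x=1\mid y)$, assumed to lie in $(0,1)$. We write $\bar a=\sum_y p_ya_y$. If the sensitivity is $s$, the true profile is $a/s$, and the corrected relevance is

$$I_s(a)=\sum_y p_y\,\psi(a_y/s)-\psi(\bar a/s),\qquad \psi(t)=t\ln t+(1-t)\ln(1-t). \tag{1}$$

This is eq. (7) of [13] with prevalence $\bar a/s$. When comparing relevances, we let $m$ be the largest entry of the profiles involved and call $s$ *admissible* if $m<s\le1$.

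### 2.2. Background on corrected feature rankings

Corrected-MIM, which adapts the criterion of Lewis [7], sorts the features by (1).

The corrected redundancy between features with profiles $a$ and $b$ is the MI of the $2\times2$ table with

$$p(x=1)=\bar a/s,\qquad p(z=1)=\bar b/s,\qquad p(x=1,z=1)=p(\widetilde x=1,\widetilde z=1)/s^2 .$$

This is eq. (9) of [13]. Corrected-mRMR, which adapts the criterion of Peng et al. [10], first selects the most relevant feature. It then repeatedly selects the feature that maximises its relevance minus its mean redundancy with those already selected. We break ties by index.

For this method, admissibility also requires the $2\times2$ tables to have positive entries. The admissible values still form an interval, because raising $s$ amounts to under-reporting the corrected variables.

### 2.3. Background on rankings under misclassification

The attenuation of a single association goes back to Bross [1]. Dosemeci et al. [3] showed that a trend can even change direction when the exposure has more than two levels. Sechidis and Brown [12] study rankings when the target, and not the features, is partly labelled, while [11,14] study distortions caused by finite samples.

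Some scores are known to withstand label noise, notably the determinant-based information of Xu et al. [16] and total variation [15]. The easy direction of our Theorem 5 rests on the same idea, and our contribution there is the converse.

The closest crossing result we know is the single-crossing property of Guo et al. [5], which compares estimation errors in Gaussian noise when one of the two inputs is Gaussian. Exponentially long solution paths are known for support vector machines [4] and the lasso [9]. These works do not count crossings between corrected MI curves.

### 2.4. Background on counting zeros

For any real vector $a$, define

$$M_a(u)=\sum_y p_y(u-a_y)_+-(u-\bar a)_+ .$$

This function is non-negative and piecewise linear, and it vanishes outside $[\min a,\max a]$. Taylor's formula gives, for smooth $\phi$,

$$\sum_y p_y\phi(a_y)-\phi(\bar a)=\int M_a(u)\,\phi''(u)\,du. \tag{2}$$

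Representations of this kind are standard for information measures [8]. Taking $\phi(u)=\psi(u/s)$ yields

$$I_s(a)=\int\frac{M_a(u)}{u\,(s-u)}\,du. \tag{3}$$

Thus the sensitivity enters only through a Cauchy kernel, whose variation-diminishing property is classical [6].

**Lemma 1** *(Variation diminishing). Let $g$ be piecewise continuous, supported in a compact subset of $(0,m]$, and not almost everywhere zero. If $g$ has at most $r$ sign changes, then $s\mapsto\int g(u)\,du/(u(s-u))$ has at most $r$ zeros in $(m,\infty)$, counted with multiplicity.*

*Proof.* Suppose $s_0,\dots,s_r$ are zeros, listed with multiplicity. By partial fractions,

$$\int \frac{g(u)\,q(u)}{u\prod_i(s_i-u)}\,du=0$$

for every polynomial $q$ of degree at most $r$. Some non-zero $q$ of such a degree satisfies $gq\ge0$, which is a contradiction. □

## 3. Counting reversals between two under-reported features

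For profiles $a$ and $b$, put $\Delta(s)=I_s(a)-I_s(b)$ and $M=M_a-M_b$. A *tie* is an admissible zero of $\Delta$, and a *reversal* is a sign change of $\Delta$ on the admissible interval. If $M\equiv0$, the features always tie and never reverse.

**Definition 1** *(Concordant features).* Two profiles are concordant if the classes can be numbered so that both are non-decreasing and, for one common index $j$, we have $a_j\le\bar a\le a_{j+1}$ and $b_j\le\bar b\le b_{j+1}$.

For a binary target, this just means that the two associations point in the same direction.

**Theorem 1** *(Reversals, upper bounds). Suppose $M\not\equiv0$. The number of ties, with multiplicity, is at most the number of sign changes of $M$. That number is at most $2k-1$ in general, and at most $k-1$ for concordant features.*

The proof is in Appendix A.1.

It is not evident that the first bound can be reached. The function $M$ is far from arbitrary, since both features use the same class probabilities and each mean is fixed by its profile. Moreover, the kernel in (3) may smooth sign changes away. Nevertheless, the bound is attained, with complete freedom over where the reversals occur.

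**Theorem 2** *(Reversals, sharpness). Let $k\ge2$ and $0<s_1<\dots<s_{2k-1}<1$. There exist class probabilities and two profiles with entries in $(0,s_1)$ whose ties are exactly $s_1,\dots,s_{2k-1}$. Each of these ties is a reversal.*

The proof, in Appendix A.2, starts from two mirror-image features built from the weights of a divided difference.

So even with a binary target, the order of two risk factors can change at sensitivities $0.6$, $0.7$ and $0.8$. The two scores in our construction are very close. The next result shows that repeated ties always force some closeness.

**Proposition 1** *(Each tie narrows the gap). Suppose $M\not\equiv0$, and let $s_1,\dots,s_n$ be ties, each listed at most as often as its multiplicity. Put $\lambda(s)=s/(s-m)$. For every admissible $s$,*

$$\frac{|I_s(a)-I_s(b)|}{I_s(a)+I_s(b)}\le\prod_{i=1}^n\frac{|\lambda(s)-\lambda(s_i)|}{\lambda(s)+\lambda(s_i)}. \tag{4}$$

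The proof is in Appendix A.3.

## 4. Counting rankings of many under-reported features

### 4.1. Rankings by relevance alone

Let $T(k,d)$ be the largest possible total number of reversals among $d$ features, summed over all pairs.

**Theorem 3** *(Corrected-MIM). Let $k,d\ge2$.*

*(a) Fix any positive class probabilities, any $k$ distinct sensitivities in $(0,1]$, and any $k$ strict rankings of $d$ features. There are profiles for which these sensitivities are admissible and Corrected-MIM returns the $i$th ranking at the $i$th sensitivity.*

*(b) If $d>(k-1)\,k!$, there is a sequence of $k+1$ strict rankings that no distribution produces at increasing admissible sensitivities.*

*(c) We have*

$$(k-1)\binom d2+k\left\lfloor \frac{d^2}{4}\right\rfloor\le T(k,d)\le(2k-1)\binom d2 ,$$

*and the lower bound is exact for $k=2$.*

The proof is in Appendix A.4.

By part (a), the rankings at $k-1$ sensitivities place no restriction, on their own, on the ranking at another. Still, Theorem 1 limits the whole admissible range to $O(kd^2)$ different rankings.

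### 4.2. Rankings by relevance and redundancy

Redundancy changes the picture, because each selection shifts the thresholds for later ones. The greedy method can then be made to read off the binary digits of a function of $s$.

**Theorem 4** *(Corrected-mRMR).*

*(a) For $d$ features and a $k$-class target, Corrected-mRMR returns $O\big((k+d)\,d^2\,2^d\big)$ different rankings over the admissible sensitivities.*

*(b) Let $n\ge1$ and $0<s_-<s_+\le1$. There is a positive distribution of a binary target and reports of $n+2$ features $U,V,X_1,\dots,X_n$ with the following properties.*

- *Every $s\in[s_-,s_+]$ is admissible, and Corrected-MIM gives the same strict ranking for all such $s$.*
- *For every $S\subseteq\{1,\dots,n\}$ there is an $s\in[s_-,s_+]$ at which the first $|S|+2$ choices of Corrected-mRMR are $U$, $V$ and the $X_i$ with $i\in S$. No tie occurs in these choices.*

The proof is in Appendix A.5.

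Part (b) gives at least $\binom{n}{\lfloor n/2\rfloor}$ different rankings. Splitting a class at random changes no score, so the example extends to every $k$. For fixed $k$, the largest number of rankings is therefore $2^{d\pm O(\log d)}$. This is a worst-case statement, and the margins in the construction are very small.

## 5. Characterising the scores that never reverse

Could a different measure of relevance avoid the problem? Fix the class probabilities and write $\mathbf 1$ for the all-ones vector.

**Definition 2** *(Reversal-free score).* A *relevance score* is a continuous function $\Phi:(0,1)^k\to[0,\infty)$ such that:

1. $\Phi(a)=0$ exactly when $a$ is constant, that is, under independence;
2. $\Phi(\mathbf 1-a)=\Phi(a)$, so the coding of the feature is immaterial;
3. $\Phi(\sigma a)<\Phi(a)$ whenever $a$ is non-constant and $0<\sigma<1$.

It is *reversal-free* if $\Phi(a)-\Phi(b)$ and $\Phi(\sigma a)-\Phi(\sigma b)$ never have strictly opposite signs for $0<\sigma<1$.

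**Theorem 5** *(Reversal-free scores). A relevance score is reversal-free if and only if it orders profiles in the same way as $N(a-\bar a\mathbf 1)$, for some function $N$ satisfying $N(cv)=|c|\,N(v)$ for all real $c$.*

The quantity $p_y(a_y-\bar a)$ is the covariance between the feature and the indicator of class $y$. Once these covariances are given, a reversal-free score must therefore ignore the prevalence of the feature.

An *$f$-information* is the $f$-divergence of the joint distribution from the product of its marginals, where $f$ is convex on $(0,\infty)$ and $f(1)=0$.

**Corollary 1** *(Uniqueness of total variation). An $f$-information that vanishes only under independence is reversal-free if and only if it is a positive multiple of $\sum_{x,y}|p(x,y)-p(x)p(y)|$.*

Both proofs are in Appendix A.6.

The squared-loss MI, which underlies the test in [13], is an intermediate case. Its corrected value is

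$$\frac{\sum_yp_y(a_y-\bar a)^2}{2\,\bar a\,(s-\bar a)}.$$

For non-constant $a$ the reciprocal is affine in $s$, so two features reverse at most once. By Corollary 1, some pair does reverse. The maximum number of reversals is thus **0** for total variation, **1** for squared-loss MI, and **$2k-1$** for Shannon MI.

## 6. Application in sensitivity analysis

Suppose that two features have the same strict order under Corrected-MIM at both ends of an admissible range $[s_-,s_+]$. The number of ties inside the range, with multiplicity, is then even. Either of the following checks proves that it is zero.

1. Evaluate $M$ at the $2k+2$ points $a_y,b_y,\bar a,\bar b$, taken in increasing order. It suffices that these values have at most one sign change (Theorem 1).
2. Put $\rho=(\lambda(s_-)-\lambda(s_+))/(\lambda(s_-)+\lambda(s_+))$. It suffices that the left side of (4) exceeds $\rho^2$ at one point of the range (Proposition 1).

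For example, if no reporting rate exceeds $1/4$ and the range is $[1/2,1]$, then $\rho\le1/5$. A relative gap above 4% is then enough.

The first check always succeeds for a binary target when the two associations point the same way. In the case study of [13], smoking, alcohol and passive smoking appear in the same relative order at $s=1$ and $s=2/3$. Any two of them whose associations share a direction therefore keep that order throughout $[2/3,1]$.

## 7. Conclusions and future work

Equal under-reporting does not protect a ranking by MI. Two binary features can reverse up to $2k-1$ times, although each tie brings their scores closer. Including redundancy raises the worst-case number of rankings from polynomial to exponential. Among the scores of Definition 2, reversals are avoided only by those that rank by a homogeneous function of the covariances.

This last result suggests a multivariate method that needs no value for the common sensitivity. Under total variation, corrected relevances scale as $1/s$ and corrected redundancies as $1/s^2$. The quotient form of mRMR [2] then gives the same ranking for every $s$, whenever its denominators are non-zero. Its predictive performance remains to be studied. We also leave open the exact value of $T(k,d)$ for $k,d\ge3$, and the case of differential under-reporting.

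## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 1

The first claim follows from (3) and Lemma 1.

The function $M$ is continuous and piecewise linear, with at most $2k+2$ knots. It vanishes at and beyond the two extreme knots. At most $2k$ knots therefore carry a non-zero value, which allows at most $2k-1$ sign changes.

Now let the profiles be concordant, with $\bar a\le\bar b$ without loss of generality. Put

$$i(u)=\#\{y:a_y\le u\},\qquad l(u)=\#\{y:b_y\le u\},\qquad P_i=p_1+\dots+p_i .$$

Away from the knots,

$$M'(u)=P_{i(u)}-P_{l(u)}-\mathbb 1[\bar a\le u<\bar b].$$

Outside $[\bar a,\bar b)$, the sign of $M'$ is that of $i-l$. Both $i$ and $l$ are non-decreasing, so $\max(i,l)$ strictly increases whenever this sign switches. We count the runs of constant sign of $M'$, ignoring zeros.

- For $u<\bar a$ we have $i,l\le j$. Where $i\ne l$, their maximum lies in $\{1,\dots,j\}$, so there are at most $j$ runs.
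- On $[\bar a,\bar b)$ we have $M'\le0$, so there is at most one run.
- For $u\ge\bar b$ we have $i,l\ge j$. Where $i\ne l$, their maximum lies in $\{j+1,\dots,k\}$, so there are at most $k-j$ runs.

Thus $M'$ has at most $k+1$ runs. Since $M$ has compact support, $r$ sign changes of $M$ require at least $r+2$ runs of $M'$. Hence $r\le k-1$. □

### A.2. Proof of Theorem 2

We first work with real vectors $\theta=(\alpha,\beta)\in\mathbb R^{2k}$, and write $M_\theta=M_\alpha-M_\beta$. At the end we shift and shrink them into profiles.

**Step 1: a mirror-image pair.** For $0<t_0<\dots<t_k$, put

$$\Omega(v)=\prod_{i=0}^k(v^2-t_i^2),\qquad w_i=1/|\Omega'(t_i)|.$$

As $t_0\to0$ with the other nodes fixed, $w_0\to\infty$ and the other weights stay bounded. As $t_2\to t_1$ with the other nodes fixed, $w_1\to\infty$ and $w_0$ stays bounded. The set of node vectors is connected, so we can choose one with $w_0=w_1+\dots+w_k$. Set $p_y=w_y/w_0$.

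The divided difference at the $2k+2$ nodes $\pm t_i$ is the signed measure with mass $1/\Omega'(v)$ at node $v$. It annihilates polynomials of degree at most $2k$, but not $v^{2k+1}$. Its masses alternate in sign, and those at $v$ and $-v$ are opposite.

Rescale it to a measure $\mu$ with mass $-1$ at $t_0$. For $y=1,\dots,k$, let $\alpha_y$ be whichever of $\pm t_y$ has positive mass, and let $\beta_y=-\alpha_y$. Then

$$\mu=\sum_yp_y(\delta_{\alpha_y}-\delta_{\beta_y})-\delta_{t_0}+\delta_{-t_0}.$$

The identity $\int v\,d\mu=0$ gives $\bar\alpha=t_0$ and $\bar\beta=-t_0$. Call this pair $\theta_0$. By (2), $\int\phi\,d\mu=\int M_{\theta_0}\phi''$, and so

$$\int M_{\theta_0}(v)\,v^j\,dv=0\quad(0\le j\le2k-2),\qquad \eta:=\int M_{\theta_0}(v)\,v^{2k-1}\,dv\ne0. \tag{A.1}$$

**Step 2: the first $2k-2$ moments can be varied freely.** Keep $p$ fixed. We claim that the map

$$\theta\mapsto\Big(\int M_\theta(v)\,v^j\,dv\Big)_{j=0}^{2k-3}$$

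has a surjective derivative at $\theta_0$.

Otherwise there is a polynomial $\phi$, with $\phi''\ne0$ of degree at most $2k-3$, for which $\int M_\theta\phi''$ has zero gradient at $\theta_0$. By (2), this means that

$$\phi'(\alpha_y)=\phi'(\bar\alpha)\quad\text{and}\quad\phi'(\beta_y)=\phi'(\bar\beta)\qquad\text{for all }y.$$

So $\phi'$ is a non-constant polynomial of degree at most $2k-2$ that takes one value on $A=\{\alpha_1,\dots,\alpha_k,t_0\}$ and one value on $-A$. The two values differ, since otherwise $\phi'$ would take the same value $2k+2$ times.

In increasing order, the nodes alternate between $A$ and $-A$, except across the gaps $(-t_1,-t_0)$ and $(t_0,t_1)$. Hence $\phi'$ takes the average of its two values in each of the other $2k-1$ gaps. This exceeds its degree, and the claim follows.

**Step 3: placing the ties.** Let $W(u)=u\prod_{i=1}^{2k-1}(s_i-u)$, which is positive on $(0,s_1)$. Choose $0<c_1<c_2<s_1$ with $W'(c_1)>0>W'(c_2)$. For $\theta$ near $\theta_0$, $c\in[c_1,c_2]$ and small $\varepsilon$, define

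$$E_j(\theta,c,\varepsilon)=\int M_\theta(v)\,v^j\,\frac{W(c)}{W(c+\varepsilon v)}\,dv,\qquad 0\le j\le2k-2 .$$

These functions are smooth by (2), and they vanish at $(\theta_0,c,0)$. Also,

$$\partial_\varepsilon E_j(\theta_0,c,0)=-\frac{W'(c)}{W(c)}\int M_{\theta_0}(v)\,v^{j+1}\,dv. \tag{A.2}$$

By Step 2, we can restrict $\theta$ to an affine subspace through $\theta_0$, of dimension $2k-2$, on which the derivative of $(E_0,\dots,E_{2k-3})$ at $(\theta_0,c,0)$ is invertible. This derivative does not depend on $c$. The implicit function theorem and the compactness of $[c_1,c_2]$ give a smooth solution $\theta(c,\varepsilon)$ of $E_0=\dots=E_{2k-3}=0$, with $\theta(c,0)=\theta_0$.

For $j\le2k-3$, the derivative (A.2) vanishes by (A.1). Therefore $\theta(c,\varepsilon)=\theta_0+O(\varepsilon^2)$, and the remaining function satisfies

$$E_{2k-2}(\theta(c,\varepsilon),c,\varepsilon)=-\varepsilon\,\eta\,\frac{W'(c)}{W(c)}+O(\varepsilon^2).$$

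For small $\varepsilon>0$ this has opposite signs at $c_1$ and $c_2$, so it vanishes at some $c$ between them.

For this $c$, take $(\alpha,\beta)=\theta(c,\varepsilon)$ and set

$$a=c\mathbf 1+\varepsilon\alpha,\qquad b=c\mathbf 1+\varepsilon\beta .$$

When $\varepsilon$ is small, the $2k+2$ numbers $a_y,b_y,\bar a,\bar b$ are distinct and lie in $(0,s_1)$. In particular $M\not\equiv0$.

Since $M(c+\varepsilon v)=\varepsilon M_\theta(v)$, the equations $E_j=0$ say that $\int Mq/W=0$ for every polynomial $q$ of degree at most $2k-2$. Taking $q(u)=\prod_{l\ne i}(s_l-u)$ and using (3) gives $\Delta(s_i)=0$. By Theorem 1, these $2k-1$ zeros are simple and there are no others. □

### A.3. Proof of Proposition 1

The claim is trivial when $s$ is one of the $s_i$, so suppose it is not. Put

$$z_i=\frac{m s_i}{2s_i-m}\in(0,m),\qquad r(u)=\prod_{i=1}^n\frac{u-z_i}{s_i-u}.$$

As a function of $u$, the expression $(1-r(u)/r(s))/(s-u)$ is rational, vanishes at infinity, and has poles only at the $s_i$, of order at most their multiplicities. As in Lemma 1, its integral against $M(u)/u$ is zero. Hence

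$$\Delta(s)=\int\frac{M(u)}{u(s-u)}\,\frac{r(u)}{r(s)}\,du .$$

On $[0,m]$, the $i$th factor of $r$ is monotone, with end values $\pm m/(2s_i-m)$. Therefore

$$\left|\frac{r(u)}{r(s)}\right|\le\prod_i\frac{m\,|s_i-s|}{2ss_i-m(s+s_i)}=\prod_i\frac{|\lambda(s)-\lambda(s_i)|}{\lambda(s)+\lambda(s_i)} .$$

The inequality $|M|\le M_a+M_b$ and (3) complete the proof. □

### A.4. Proof of Theorem 3

Any collection of profiles is realised by features that are conditionally independent given $Y$, so it suffices to construct profiles.

**(a)** Let the sensitivities be $s_1,\dots,s_k$. Take any profile $a$ for which $a_1,\dots,a_k,\bar a$ are distinct and smaller than every $s_i$. From (1),

$$\frac{\partial I_s(a)}{\partial a_y}=p_y\int_{\bar a}^{a_y}\frac{du}{u(s-u)} .$$

The derivative in a direction $h\ne0$ is thus $\int g(u)\,du/(u(s-u))$, where $g$ is a step function on the $k$ intervals between those $k+1$ points. Its jump at $a_y$ is $-p_yh_y$, so $g$ is not zero, and it has at most $k-1$ sign changes. By Lemma 1, the derivative cannot vanish at all of $s_1,\dots,s_k$.

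The map from profiles to $(I_{s_1},\dots,I_{s_k})$ is therefore a local diffeomorphism at $a$. For small $\varepsilon>0$, give each feature the nearby profile whose score at $s_i$ is $I_{s_i}(a)-\varepsilon r_i$, where $r_i$ is its position in the $i$th ranking.

**(b)** Assign to each profile an ordering of the classes and an index $j$ as in Definition 1. There are $(k-1)\,k!$ possibilities, so two features receive the same assignment and are concordant. If $k+1$ rankings alternated between an order and its reverse, these two features would reverse at least $k$ times. This contradicts Theorem 1.

**(c)** The upper bound is Theorem 1.

For the lower bound, start with the pair $a,b$ of Appendix A.2. Apply the construction in (a), with rankings that alternate between an order and its reverse. Use it to place $\lfloor d/2\rfloor$ profiles near $a$ and $\lceil d/2\rceil$ near $b$. Each pair within a cluster reverses at least $k-1$ times. If the clusters are small enough, each of the $\lfloor d^2/4\rfloor$ pairs across clusters keeps all $2k-1$ reversals of $a$ and $b$. Summing gives the stated bound.

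For $k=2$, the features split into two groups within which all pairs are concordant. If the group sizes are $d_1$ and $d_2$, Theorem 1 bounds the total by

$$\binom d2+2d_1d_2\le\binom d2+2\left\lfloor \frac{d^2}4\right\rfloor. \qquad\square$$

### A.5. Proof of Theorem 4

**(a)** Put $t=1/s$. Every cell and marginal of a corrected table is a polynomial $P(t)$ of degree at most two, positive on the admissible interval.

Fix a selected set and two candidates. The difference of their scores is a linear combination of $L=O(k+d)$ functions $P\ln P$, and

$$(P\ln P)'''=\frac{3PP'P''-(P')^3}{P^2}.$$

The third derivative of the difference is therefore rational, with a numerator of degree less than $4L$. If that numerator is zero, the difference is a polynomial of degree at most two. Otherwise Rolle's theorem gives it at most $4L+2$ zeros. In both cases, it is identically zero or has $O(k+d)$ zeros.

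There are at most $2^d\binom d2$ such differences. The ranking is constant between consecutive zeros of those that are not identically zero, which proves (a).

**(b) Step 1: weakly dependent features.** Take binary variables $Y,U,V,X_1,\dots,X_n$. Give $U$ prevalence $1/4$ and all the others prevalence $1/2$. Let $q_0$ be the product distribution, and let $\hat w_j$ be the $j$th variable, standardised under $q_0$. For any fixed numbers $R_{jl}=R_{lj}\ge0$ and small $\varepsilon>0$,

$$q(w)=q_0(w)\Big(1+\varepsilon\sum_{j<l}\sqrt{R_{jl}}\;\hat w_j\hat w_l\Big)$$

is a positive distribution with the same marginals and with squared correlations $\varepsilon^2R_{jl}$.

Generate the reports from $q$ with sensitivity $s_-$. Correcting them at $s\in[s_-,s_+]$ gives the tables of $q$ under-reported with sensitivity $\sigma=s_-/s$. In particular, every such $s$ is admissible.

Under-reporting a variable of prevalence $\gamma$ multiplies its covariances by $\sigma$. It therefore multiplies its squared correlations by $\sigma(1-\gamma)/(1-\sigma\gamma)$, which is the correction factor of [13, Theorem 2]. This factor is $\kappa=\sigma/(2-\sigma)$ for $V$ and the $X_i$. For $U$ it is $\omega\kappa$, where

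$$\omega=\frac{3(2-\sigma)}{4-\sigma}.$$

As $s$ runs through $[s_-,s_+]$, $\omega$ runs through $[1,1+\delta]$ for some $\delta>0$. Put $\xi=(\omega-1)/\delta$, which runs through $[0,1]$.

Two binary variables with correlation $\varrho$ have MI equal to $\varrho^2/2+O(|\varrho|^3)$, uniformly when their marginals stay away from 0 and 1. Divide all scores by $\varepsilon^2\kappa/2$ and let $\varepsilon\to0$. Uniformly in $s$, the relevance of feature $j$ tends to $R_{jY}$, and the redundancy of features $j$ and $l$ tends to $\kappa R_{jl}$. Each limit carries an extra factor $\omega$ if $U$ is involved.

**Step 2: choosing the correlations.** Index $X_i$ by $i$, and let $K_i=2^{-(n+2)i}$. Set

$$R_{UY}=3,\qquad R_{VY}=2,\qquad R_{iY}=1,\qquad R_{UV}=0,$$

$$R_{iU}=\frac{K_1-K_i}{\delta},\qquad R_{iV}=K_i\Big(\frac1\delta+2^{-i}\Big),\qquad R_{il}=K_i\,2^{-l}\quad(l<i).$$

In the limit, $U$ is selected first and $V$ second, both strictly. Furthermore,

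$$\omega R_{iU}+R_{iV}=\omega K_1/\delta-K_i(\xi-2^{-i}).$$

The $X_i$ have equal limiting relevance. So, once those indexed by a set $G$ have been selected, the next choice maximises

$$g_i=K_i(\xi-2^{-i})-\sum_{l\in G}R_{il}\qquad\text{over }i\notin G .$$

**Step 3: reading the digits.** Given $S$, choose $s$ so that

$$\xi=2^{-n-1}+\sum_{l\in S}2^{-l}.$$

We show by induction that the elements of $S$ are selected in increasing order. Let $j\in S$ and $G=\{l\in S:l<j\}$.

- If $i<j$ and $i\notin S$, dropping the terms with $l>i$ from the sum in $g_i$ gives
$$g_i\le K_i\Big(2^{-n-1}+\sum_{l\in S,\ l>i}2^{-l}-2^{-i}\Big)<0 .$$
- For $i=j$, we have $g_j\ge K_j2^{-n-1}$.
- If $i>j$, then $g_i<K_i\le K_j2^{-n-2}$.

Thus $j$ is the unique maximiser.

Over all $S$, only finitely many strict inequalities have been used. They survive when the $R_{iY}$ are replaced by distinct numbers close enough to 1, and they then hold for the actual scores when $\varepsilon$ is small. The limiting relevances $3\omega$, $2$ and $R_{iY}$ are now in a fixed strict order. By uniform convergence, Corrected-MIM is constant on $[s_-,s_+]$ for small $\varepsilon$. □

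### A.6. Proofs of Theorem 5 and Corollary 1

**Theorem 5.** Sufficiency is immediate, since replacing $a$ by $\sigma a$ multiplies $N(a-\bar a\mathbf 1)$ by $\sigma$.

Now let $\Phi$ be reversal-free. We first show that, for $0<\sigma\le1$,

$$\operatorname{sign}\big(\Phi(a)-\Phi(b)\big)=\operatorname{sign}\big(\Phi(\sigma a)-\Phi(\sigma b)\big). \tag{A.3}$$

If this fails then, after possibly exchanging $a$ and $b$, one difference is positive and the other is at most zero. In particular, $a$ is not constant. Replace $a$ by $\tau a$, with $\tau$ slightly below 1. The positive difference stays positive by continuity, and the other becomes negative by condition 3. This is a reversal, which is excluded.

Next, let $b$ and $b+c\mathbf 1$ be profiles, with $c>0$. Put $\sigma=1-c$ and $a=b/\sigma$, which is again a profile. Since $\Phi(a)=\Phi(\mathbf 1-a)$, (A.3) and condition 2 give

$$\Phi(b)=\Phi(\sigma a)=\Phi\big(\sigma(\mathbf 1-a)\big)=\Phi\big(\mathbf 1-\sigma(\mathbf 1-a)\big)=\Phi(b+c\mathbf 1). \tag{A.4}$$

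Hence $\Phi(a)=\Psi(a-\bar a\mathbf 1)$, where $\Psi$ is defined on $\{v:\bar v=0,\ \max v-\min v<1\}$. The function $\Psi$ is continuous and even, and it increases strictly from 0 along each ray.

Fix $v_0\ne0$ in its domain. For each $v\ne0$ in the domain there are $\sigma_0,\tau_0\in(0,1]$ with $\Psi(\sigma_0v)=\Psi(\tau_0v_0)$. Put $N(v)=\tau_0/\sigma_0$ and $N(0)=0$. By (A.3),

$$\Psi(\sigma v)=\Psi\big(\sigma N(v)\,v_0\big)\qquad\text{for all small }\sigma>0 .$$

This property determines $N(v)$ uniquely. It follows that $N$ is even and homogeneous, so it extends by homogeneity to all $v$ with $\bar v=0$. A final use of (A.3) shows that $\Psi(v)\le\Psi(v')$ if and only if $N(v)\le N(v')$. □

**Corollary 1.** With $\gamma=\bar a$ and $v=a-\gamma\mathbf 1$, the $f$-information is

$$\Phi(a)=\sum_yp_y\left[\gamma f\Big(1+\frac{v_y}{\gamma}\Big)+(1-\gamma)f\Big(1-\frac{v_y}{1-\gamma}\Big)\right].$$

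It is continuous and satisfies conditions 1 and 2. It is convex in $a$, so $\Phi(\sigma a+(1-\sigma)c\mathbf 1)\le\sigma\Phi(a)$. Letting $c\to0$ gives condition 3.

If $\Phi$ is reversal-free, then by (A.4) it is constant in $\gamma$ for fixed $v$. Each of its $2k$ terms is convex in $\gamma$, so each is affine in $\gamma$. When $v_y\ne0$, this forces $f$ to be affine near $1+v_y/\gamma=a_y/\bar a$.

Choose $y$ with the smallest $p_y$. As $a$ varies, $a_y/\bar a$ covers $(0,1/p_y)$, and this interval contains every argument at which $f$ is evaluated. On it, $f$ is affine on each side of 1, so $f(t)=c_1|t-1|+c_2(t-1)$. The second term contributes nothing to $\Phi$, and $c_1>0$ by condition 1.

Conversely,

$$\sum_{x,y}|p(x,y)-p(x)p(y)|=2\sum_yp_y|v_y|,$$

which is reversal-free by Theorem 5. □

## References

[1] I. Bross, Misclassification in 2 × 2 tables, Biometrics 10 (1954) 478–486.

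[2] C. Ding, H. Peng, Minimum redundancy feature selection from microarray gene expression data, J. Bioinform. Comput. Biol. 3 (2005) 185–205.

[3] M. Dosemeci, S. Wacholder, J.H. Lubin, Does nondifferential misclassification of exposure always bias a true effect toward the null value?, Am. J. Epidemiol. 132 (1990) 746–748.

[4] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012) 168–195.

[5] D. Guo, Y. Wu, S. Shamai, S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, IEEE Trans. Inf. Theory 57 (2011) 2371–2385.

[6] S. Karlin, Total Positivity, vol. I, Stanford University Press, 1968.

[7] D.D. Lewis, Feature selection and feature extraction for text categorization, in: Workshop on Speech and Natural Language, 1992, pp. 212–217.

[8] F. Liese, I. Vajda, On divergences and informations in statistics and information theory, IEEE Trans. Inf. Theory 52 (2006) 4394–4412.

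[9] J. Mairal, B. Yu, Complexity analysis of the lasso regularization path, in: ICML, 2012.

[10] H. Peng, F. Long, C. Ding, Feature selection based on mutual information: criteria of max-dependency, max-relevance, and min-redundancy, IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005) 1226–1238.

[11] S. Romano, N.X. Vinh, J. Bailey, K. Verspoor, A framework to adjust dependency measure estimates for chance, arXiv:1510.07786.

[12] K. Sechidis, G. Brown, Simple strategies for semi-supervised feature selection, Mach. Learn. 107 (2018) 357–395.

[13] K. Sechidis, M. Sperrin, E.S. Petherick, M. Luján, G. Brown, Dealing with under-reported variables: an information theoretic solution, Int. J. Approx. Reason. 85 (2017) 159–177.

[14] H. Steck, Ranking by dependence – a fair criteria, arXiv:1206.6871.

[15] J. Wei, Y. Liu, When optimizing $f$-divergence is robust with label noise, in: ICLR, 2021.

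[16] Y. Xu, P. Cao, Y. Kong, Y. Wang, $\mathcal L_{\mathrm{DMI}}$: a novel information-theoretic loss function for training deep nets robust to label noise, in: NeurIPS, 2019.
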